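\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}

\title{On the Disconnectedness of Sublevel Sets in Differentiable Invex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invex function is a differentiable function whose stationary points are global minimizers. Thoma, Shen and He proved that its sublevel sets are connected if it is increasing at infinity and has a continuous gradient. We determine what remains when the gradient need not be continuous. For $n\ge2$, the sets of minimizers of differentiable invex functions on $\R^n$ that are increasing at infinity are exactly the nonempty compact sets with connected complement. Each such set occurs even for a coercive, locally Lipschitz function with a Taylor expansion of every order at every point. For $n\ge 2$ we also characterize the continuous coercive functions that are uniform limits of differentiable invex functions. Finally, we show that the minimax theorem fails: there is a differentiable, locally Lipschitz invex-incave function on $\R^3\times\R^2$, coercive for both players, with a positive duality gap. Such a gap is impossible when one player has a single variable. The case $\R^2\times\R^2$ remains open.
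\end{abstract}

\section{Introduction}

Whether a nonconvex problem has one valley or several is a question about the components of its sublevel sets. Thoma, Shen and He \cite{TSH} recently answered it for a large class of \emph{invex} functions, the differentiable functions whose stationary points are all global minimizers \cite{Hanson}. If such a function is increasing at infinity and continuously differentiable, then each of its sublevel sets is connected. From this they derived connectedness results for minimax problems and games.

Their theorem adds two hypotheses to invexity. They show by example that the growth condition is needed. The other hypothesis, continuity of the gradient, is not part of the definition of invexity, and it enters only through the mountain pass theorem. There are reasons to hope that it can be removed. In one dimension, Rolle's theorem makes it unnecessary. The finite-dimensional inverse function theorem also survives for maps that are merely differentiable everywhere \cite{SR}. Moreover, the definition of incave games in \cite{TSH} does not ask for it.

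In this work, we show that the hypothesis cannot be removed and determine how much is lost without it. In dimension $n\ge2$, the set of minimizers can be any nonempty compact set that does not separate $\R^n$, and no other set (Theorem~\ref{thm:min}). Up to uniform approximation, a continuous coercive landscape is subject only to the two restrictions that come from Fermat's rule (Theorem~\ref{thm:approx}). Both statements hold even for locally Lipschitz functions with Taylor expansions of all orders at every point. For games, we classify the nonempty saddle sets when each player has at least two variables. We then construct coercive invex-incave problems with a positive duality gap whenever one player has at least two variables and the other at least three (Theorem~\ref{thm:gap}).

\paragraph{Related Work}
The connectedness results of Pucci and Serrin \cite{PS}, Silva and Teixeira \cite{ST} and \cite{TSH} concern $\mathcal C^1$ functions, as does the form of Katriel's theorem \cite{Katriel} that yields a stationary point. Ghoussoub and Preiss \cite{GP} require only norm-to-weak$^*$ continuity of the derivative, which in finite dimensions is again $\mathcal C^1$. Nonsmooth mountain pass theorems \cite{Chang,CDM} produce generalized critical points. Such a point need not be stationary even if the function is differentiable there, and our constructions exploit this.

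On the side of examples, Sontag \cite{Sontag} gives polynomials with a prescribed finite set of local minimizers and no other stationary points. These cannot be coercive once there are two minimizers. Boumal, Criscitiello and Rebjock \cite{BCR} classify the sets of minimizers of smooth Polyak--\L{}ojasiewicz functions. Buczolich \cite{Buc} and Daniilidis, Deville and Tapia-Garc\'ia \cite{DDT} construct differentiable functions with pathological gradients, but do not study sublevel sets. We borrow three familiar devices: squeezing bad behavior into a cusp, using harmonic functions to exclude local extrema, and the bilinear game between a circle and a disc, which appears in Ricceri's work on topological minimax theorems (see \cite{Ric}).

\section{Sublevel Sets of Differentiable Invex Functions}

Throughout, differentiable means Fr\'echet differentiable at every point. We write $L_c(f)=\{x: f(x)\le c\}$.

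\begin{definition}[Invexity and Growth]
A differentiable $f:\R^n\to\R$ is \emph{invex} if $\nabla f(x)=0$ implies that $x$ is a global minimizer. It is \emph{increasing at infinity} if for each $x$ we have $f>f(x)$ outside some compact set. It is \emph{coercive} if $f(x)\to\infty$ as $\|x\|\to\infty$. We call $f$ \emph{incave}, respectively \emph{decreasing at infinity}, if $-f$ is invex, respectively increasing at infinity.
\end{definition}

The result whose limits we study is the following.

\begin{theorem}[{\cite[Theorem 2]{TSH}}]\label{thm:tsh}
If $f\in\mathcal C^1(\R^n)$ is invex and increasing at infinity, then $L_c(f)$ is connected for every $c$.
\end{theorem}

A single discontinuity of the gradient is enough to break it.

\begin{example}\label{ex}
Define $f:\R^2\to\R$ by $f(0,0)=0$ and otherwise by
\[
f(s,t)=U^4+V^4-4UV,\qquad U=\frac tR,\quad V=s+\frac R2,\quad R=\sqrt{\frac{s^2+\sqrt{s^4+4t^2}}2}.
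\]
Then $R^2=s^2+U^2$. Hence $(s,t)\mapsto(s,U)$ is the inverse of $(s,U)\mapsto(s,U\sqrt{s^2+U^2})$, and $(s,t)\mapsto(U,V)$ is a homeomorphism of the plane that fixes the origin and is a diffeomorphism elsewhere. The polynomial $U^4+V^4-4UV$ is coercive. Its stationary points are the origin and the global minimizers $\pm(1,1)$. Since $|t|\le R^2\le s^2+|t|$ and $|U|,|s|\le R$,
\[
f(s,t)=-2t-4st/R+O(R^4)=-2t+O(\|(s,t)\|^{3/2}).
\]
So $f$ is differentiable at the origin, with gradient $(0,-2)$. Thus $f$ is a coercive, semialgebraic invex function, smooth away from one point, with exactly two minimizers.
\end{example}

Two restrictions do survive, and both come from Fermat's rule.

\begin{lemma}\label{lem:fermat}
Let $f$ be differentiable and invex, and let $O\subset\R^n$ be nonempty, bounded and open.
\begin{enumerate}
\item[(i)] $\max_{\overline O}f=\max_{\partial O}f$.
\item[(ii)] If $\min_{\overline O}f<\min_{\partial O}f$, then $O$ contains a global minimizer of $f$.
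\end{enumerate}
\end{lemma}

\begin{proof}
An extremum over $\overline O$ attained in $O$ is a stationary point, hence a global minimizer. If it is a maximum, then $f$ is constant on $\overline O$.
\end{proof}

We will show that there are no further restrictions on the set of minimizers, even in the following small class.

\begin{definition}[Almost Smooth Functions]
A function $f$ has a \emph{Taylor expansion of every order} at $x$ if for each $k$ there is a polynomial $P$ with $P(0)=f(x)$ and $f(x+h)=P(h)+o(\|h\|^k)$. We call $f$ \emph{almost smooth} if it has this property at every point, is locally Lipschitz, and its gradient is continuous outside a countable set.
\end{definition}

Our first tool makes a nondegenerate saddle non-stationary without changing the topology of any sublevel set.

\begin{lemma}[Hiding a Saddle]\label{lem:hide}
Let $u$ be $\mathcal C^\infty$ near $p\in\R^n$, with $\nabla u(p)=0$ and an invertible, indefinite Hessian at $p$. For every sufficiently small open ball $B$ around $p$, there is a homeomorphism $\Phi$ of $\R^n$, equal to the identity outside a compact subset of $B$, such that $u\circ\Phi$ is $\mathcal C^\infty$ on $B\setminus\{p\}$, has a Taylor expansion of every order at $p$, and has a bounded, nowhere vanishing gradient on $B$.
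\end{lemma}

Intuitively, we keep one ascending and one descending direction of the saddle and widen them to half-spaces. Everything else is squeezed into an exponentially thin cusp along the separating hyperplane, which no Taylor expansion detects.

Our second tool builds a function around a nested family of sets. Call $Q$ a \emph{hull} of a compact set $K$ if $Q$ is a compact domain with $\mathcal C^\infty$ boundary (possibly disconnected), $K\subset\inte Q$, the set $\R^n\setminus Q$ is connected, and every component of $Q$ meets $K$. For $n\ge2$, a nonempty compact set with connected complement has a hull inside each of its neighborhoods (Lemma~\ref{lem:hull}).

\begin{prop}\label{prop:real}
Let $n\ge2$ and $\epsilon>0$. Let $(Q_j)_{j\in\mathbb Z}$ be hulls of a nonempty compact set $K$ with $Q_j\subset\inte Q_{j+1}$, $\bigcap_jQ_j=K$ and $\bigcup_jQ_j=\R^n$. Then there is a coercive, almost smooth invex function $f\ge0$ with zero set $K$, such that $f\le\epsilon$ on $Q_1$ and
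\[
j\epsilon\le f\le(j+1)\epsilon\quad\text{on }Q_{j+1}\setminus\inte Q_j\quad\text{for all }j\ge1.
\]
\end{prop}

Both tools are proved in Appendix~\ref{app}. They give our two main results on sublevel sets.

\begin{theorem}[Sets of Minimizers]\label{thm:min}
Let $n\ge2$. A set $K\subset\R^n$ is the set of minimizers of a differentiable invex function that is increasing at infinity if and only if $K$ is nonempty and compact and $\R^n\setminus K$ is connected. In that case the function can be chosen coercive and almost smooth.
\end{theorem}

\begin{proof}
Let $K$ be the set of minimizers of such a function $f$. The growth condition makes $K$ nonempty and compact. Since $n\ge2$, its complement has exactly one unbounded component. A bounded component $O$ would satisfy $\partial O\subset K$, and Lemma~\ref{lem:fermat}(i) would give $O\subset K$, which is absurd.

Conversely, let $K$ be as stated. For $j\ge1$, let $Q_j$ be concentric closed balls containing $K$ in their interiors, with radii increasing to infinity. For $j=0,-1,\dots$, use Lemma~\ref{lem:hull} to choose a hull $Q_j\subset\inte Q_{j+1}$ within distance $1/(1+|j|)$ of $K$. Now apply Proposition~\ref{prop:real}.
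\end{proof}

For example, every Cantor set in the plane and every knot in $\R^3$ is such a set of minimizers. The next theorem describes whole landscapes.

\begin{theorem}[Uniform Limits]\label{thm:approx}
Let $n\ge2$ and let $g:\R^n\to\R$ be continuous and coercive, with set of minimizers $K$. The following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is a uniform limit of differentiable invex functions.
\item[(b)] For every $c\ge\min g$, the set $\R^n\setminus L_c(g)$ is connected and every component of $L_c(g)$ meets $K$.
\item[(c)] $g$ is a uniform limit of almost smooth invex functions, each with set of minimizers $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a), and let $f_k\to g$ uniformly with each $f_k$ differentiable and invex. Lemma~\ref{lem:fermat}(i) passes to the limit $g$, so $\R^n\setminus L_c(g)$ has no bounded component and is connected.

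Suppose that a component of $L_c(g)$ misses $K$. In a compact metric space, each component is the intersection of the clopen sets containing it. So some nonempty, relatively clopen $C\subset L_c(g)$ misses $K$. Choose a bounded open set $O\supset C$ with $\overline O\cap L_c(g)=C$. Then
\[
\inf_{\R^n}g<\min_{\overline O}g<\min_{\partial O}g.
\]
The same inequalities hold for $f_k$ when $k$ is large, contradicting Lemma~\ref{lem:fermat}(ii). This proves (b).

Assume (b), normalize $\min g=0$, and fix $\epsilon>0$. For $j\ge1$, Lemma~\ref{lem:hull} gives a hull $Q_j$ of $L_{j\epsilon}(g)$ inside $\{g<(j+1)\epsilon\}$. Each component of $Q_j$ contains a component of $L_{j\epsilon}(g)$, so $Q_j$ is also a hull of $K$. Moreover $Q_j\subset\inte Q_{j+1}$. Since $K=L_0(g)$ has connected complement, we can choose $Q_j$ for $j\le0$ as in the previous proof. We have $0\le g\le2\epsilon$ on $Q_1$, and $j\epsilon\le g\le(j+2)\epsilon$ on $Q_{j+1}\setminus\inte Q_j$ for $j\ge1$. The function from Proposition~\ref{prop:real} therefore satisfies $|f-g|\le2\epsilon$.
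\end{proof}

\begin{rem}
The same argument shows that (b) holds whenever every local extremum of $g$ is a global minimizer. Saddle points and mountain passes are thus no obstruction to approximation by differentiable invex functions.
\end{rem}

\section{Solution Sets in Nonconvex Games}

We now drop continuity of the gradient in the three classes of games considered in \cite{TSH}. Disconnected solution sets come directly from Theorem~\ref{thm:min}. The duality gap in Section~\ref{sec:minimax} needs a separate construction.

\subsection{Invex-Incave Minimax Optimization}\label{sec:minimax}

The following is Assumption~1 of \cite{TSH}, with $\mathcal C^1$ weakened to differentiable.

\begin{assum}\label{as}
The function $f:\R^{n_x}\times\R^{n_y}\to\R$ is differentiable. Each $f(\cdot,y)$ is invex and increasing at infinity. Each $f(x,\cdot)$ is incave and decreasing at infinity.
\end{assum}

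We say that $f$ is \emph{coercive for both players} if all $f(\cdot,y)$ and all $-f(x,\cdot)$ are coercive. Write $F(x)=\max_yf(x,y)$ and $G(y)=\min_xf(x,y)$. Let $E$ be the set of \emph{saddle points}, that is, of pairs $(x^*,y^*)$ with $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $x,y$.

\begin{prop}\label{prop:saddle}
Let $n_x,n_y\ge2$. A nonempty set is the set of saddle points of a function satisfying Assumption~\ref{as} if and only if it equals $X\times Y$ for compact sets $X\subset\R^{n_x}$ and $Y\subset\R^{n_y}$ with connected complements. The function can be chosen so that the best response sets are always $X$ and $Y$.
\end{prop}

Constant best response maps satisfy the inner Lipschitz hypothesis of \cite[Theorem 3]{TSH}. So that hypothesis does not restore connectedness for differentiable functions. More seriously, the game need not have a value.

\begin{theorem}[Duality Gap]\label{thm:gap}
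Let $\min(n_x,n_y)\ge2$ and $\max(n_x,n_y)\ge3$. There is a locally Lipschitz function that satisfies Assumption~\ref{as}, is coercive for both players, and has
\[
\max_y\min_xf(x,y)<\min_x\max_yf(x,y).
\]
In particular, $E=\emptyset$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. The idea is as follows. By Theorem~\ref{thm:min}, an invex cost on $\R^3$ can have a circle of minimizers. We use such a cost to confine the minimizing player to a circle and then add the payoff $\langle x,y\rangle$. The minimizer wants to stand opposite $y$, while the maximizer wants to follow $x$, so there is no equilibrium. However, the point of the circle nearest to $y$ is now a saddle of $f(\cdot,y)$. The difficulty is to hide all these saddles, as they move with $y$ and degenerate at $y=0$, without creating a spurious stationary point for the maximizer.

Both players must have at least two variables for this to happen. The next statement is a variant of a theorem of Borenshtein and Shul'man \cite{BS}, and we include a proof for completeness.

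\begin{prop}\label{prop:one}
Suppose that Assumption~\ref{as} holds, that $f$ is coercive for both players, and that $\min(n_x,n_y)=1$. Then $E\ne\emptyset$.
\end{prop}

This settles every pair of dimensions except $n_x=n_y=2$, which we could not decide.

\subsection{Incave Potential Games}

Consider players with actions $a_i\in\R^{n_i}$ and differentiable utilities $u_i$, and put $d=\sum_in_i$. We call the game a \emph{differentiable incave potential game} if there is a differentiable function $P:\R^d\to\R$, incave and decreasing at infinity, with $\nabla_{a_i}P=\nabla_{a_i}u_i$ for all $i$. For $\mathcal C^1$ data, the set of Nash equilibria is connected \cite[Proposition 4]{TSH}.

\begin{prop}\label{prop:pot}
For $d\ge2$, the sets of Nash equilibria of differentiable incave potential games are exactly the nonempty compact subsets of $\R^d$ with connected complement.
\end{prop}

\subsection{$n$-player Incave Games}

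In an incave game, each $u_i$ is incave and decreasing at infinity in $a_i$. For a set $S$ of action profiles, let $\lambda(S)$ be the product over $i$ of the sets of best responses of player $i$ to profiles in $S$. Propositions~5 and~6 of \cite{TSH} assert connectedness of the rationalizable sets $\lambda^k(S)$ and $\bigcap_{k\ge1}\lambda^k(S)$. There $S$ is connected, and for the intersection it is also compact with $\lambda(S)\subset S$. Their proofs use Theorem~\ref{thm:tsh}, and its $\mathcal C^1$ hypothesis cannot be left out.

\begin{example}
Let $n_i\ge2$, and let $K_i\subset\R^{n_i}$ be nonempty and compact with connected complement. Put $u_i(a)=-f_i(a_i)$, where Theorem~\ref{thm:min} provides $f_i$ with set of minimizers $K_i$. This game is incave, and $\lambda(S)=\prod_iK_i$ for every nonempty $S$. If $S$ is a closed ball containing this product, then $\lambda(S)\subset S$, and all the rationalizable sets above equal $\prod_iK_i$. They can therefore be Cantor sets.
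\end{example}

\section{Conclusion}

Continuity of the gradient is essential to the topology of invex problems. Without it, in dimension at least two, invexity and growth say only that the set of minimizers is a nonempty compact set that does not separate space. Neither local Lipschitz continuity nor pointwise Taylor expansions improve this. In minimax problems, even the existence of a value is lost. It remains open whether a differentiable invex-incave function on $\R^2\times\R^2$, coercive for both players, can have a duality gap. Our construction does not apply there, because a circle separates the plane.

\appendix
\section{Proofs}\label{app}

We prove Theorem~\ref{thm:gap} first and then the propositions in order. Appendix~\ref{app:aux} contains the proofs of Lemmas~\ref{lem:hide} and~\ref{lem:hull}, which use no other result of the paper. We repeatedly use the fact that a differentiable function with locally bounded gradient is locally Lipschitz.

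\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

It suffices to treat $(n_x,n_y)=(3,2)$. Adding $\|x'\|^2-\|y'\|^2$ in new variables preserves all the stated properties, and passing to $-f$ exchanges the players.

\paragraph{A Circle of Minimizers:}
For $x\in\R^3$, put $\rho=x_1^2+x_2^2-1$ and $z=x_3$. The stationary points of $\rho^2+z^2$ are the circle $Z=\{\rho=z=0\}$ and the origin, where the Hessian is $\operatorname{diag}(-4,-4,2)$. Apply Lemma~\ref{lem:hide} at the origin, in a ball of radius less than $1/2$. We obtain a coercive, differentiable, locally Lipschitz function $h\ge0$ whose zero set and stationary set both equal $Z$.

On $\{|\rho|<1/2\}$ we use the coordinates $(\rho,\varphi,z)$, where $\varphi$ is the polar angle of $(x_1,x_2)$. In this region $h=\rho^2+z^2$.

\paragraph{The Perturbation:}
Let $\psi$ be smooth and $2\pi$-periodic with values in $[0,1]$, equal to $1$ for $|a|\le1$ and to $0$ for $2\le|a|\le\pi$. Put $\zeta=\tanh z$. For $|a|\le\pi$, define $\delta(a,0)=0$ and
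\[
\delta(a,z)=\psi(a)\,\zeta\,(1+\arctan t),\qquad t=a\,|\zeta|^{-3/4}\qquad(z\ne0).
\]
Extend $\delta$ periodically in $a$. Then $|\delta|\le3$, and $\delta$ is smooth where $z\ne0$ and near $a=\pi$. At a point $(a,0)$ with $0<|a|<\pi$, the quotient $\delta/z$ has a limit, so $\delta$ is differentiable there. Near the origin, $|\delta-\zeta|\le|a||\zeta|^{1/4}=o(\|(a,z)\|)$. Hence $\delta$ is differentiable everywhere, and $\partial_z\delta(0,0)=1$.

For $z\ne0$ we have
\begin{align*}
\partial_a\delta&=\psi'\,\zeta\,(1+\arctan t)+\psi\,\frac{\sgn(z)\,|\zeta|^{1/4}}{1+t^2},\\
\partial_z\delta&=\psi\,\zeta'\,\Sigma(t),\qquad\Sigma(t)=1+\arctan t-\frac{3t}{4(1+t^2)}.
\end{align*}
Here $0<\zeta'\le1$ and $|\Sigma|\le3$. Thus $\nabla\delta$ is bounded, also on $\{z=0\}$. Since $\Sigma(\pm\infty)=1\pm\pi/2$, there is $T>0$ such that $t\,\Sigma(t)>0$ whenever $|t|\ge T$.

Fix $\beta_0\in(0,1/100]$ with $\beta_0\sup|\partial_a\delta|\le1/2$. We claim that for every $z$ and every $\beta\in(0,\beta_0]$, the function
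\[
a\mapsto\cos a+\beta\,\delta(a,z)
\]
has exactly two stationary points modulo $2\pi$, namely $a=\pi$ and a point $a^*=a^*(\beta,z)\in(-1,1)$. For $z=0$ this is clear, with $a^*=0$. Let $z\ne0$. On $2\le|a|\le\pi$ the function is $\cos a$. On $1\le|a|\le2$ we have $|\sin a|>1/2\ge\beta|\partial_a\delta|$. On $|a|\le1$, stationarity means
\[
(1+t^2)\sin a=\beta\,\sgn(z)\,|\zeta|^{1/4}.
\]
The left side is odd and strictly increasing in $a$, and it exceeds $\beta$ at $a=1$. This proves the claim. Since $|\sin a|\le|t||\zeta|^{3/4}$, it also shows that at $a=a^*$ and $z\neq0$,
\begin{equation}\label{eq:t}
\sgn t=\sgn z,\qquad|t|(1+t^2)\ge\beta\,|\zeta|^{-1/2}.
\end{equation}

\paragraph{The Coupling:}
Write $y=r(\cos\theta,\sin\theta)$ and $a=\varphi-\theta$. Put $A(r)=r/\sqrt{1+r^2}$. Choose a smooth concave function $B:[0,\infty)\to[0,1]$ with $B(0)=0$, $0\le B'\le20$, and $B=1$ on $[1/10,\infty)$. Then $A\le B$. Define
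\[
W(\varphi,z,y)=A(r)\big[\cos a+\beta_0B(r)\,\delta(a,z)\big],\qquad W(\varphi,z,0)=0.
\]
The term $A(r)\cos a=(y_1\cos\varphi+y_2\sin\varphi)/\sqrt{1+r^2}$ is smooth. The other term is differentiable for $y\ne0$ and is $O(r^2)$ uniformly in $(\varphi,z)$. So $W$ is differentiable everywhere, and $\nabla_yW(\varphi,z,0)=(\cos\varphi,\sin\varphi)$. The functions $W$, $\nabla W$ and $V=2W-r\,\partial_rW$ are bounded.

Let $\chi=\max(1-4\rho^2,0)$. For a small $\epsilon>0$, to be fixed below, set
\[
f(x,y)=h(x)-\epsilon\|y\|^2+\epsilon\,\chi^2\,W(\varphi,z,y/\chi),
\]
where the last term is $0$ if $\chi=0$. That term is differentiable where $\chi>0$. It is $O(\chi^2)$, so it is differentiable with zero gradient where $\chi=0$. For $\chi>0$ its $\rho$-derivative is $-8\epsilon\rho\chi\,V(\varphi,z,y/\chi)$, and its other partial derivatives are bounded as well. Hence $f$ is differentiable and locally Lipschitz. Since $W$ is bounded, $f$ is coercive for both players.

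\paragraph{Incavity in $y$:}
If $\chi=0$, then $f(x,\cdot)$ is strictly concave. Otherwise
\[
f(x,y)=h(x)+\epsilon\chi^2\,\Gamma(y/\chi),\qquad\Gamma(y)=W(\varphi,z,y)-r^2.
\]
As $\Gamma$ attains its maximum, it suffices to show that it has at most one stationary point. The origin is not stationary. For $r>0$, the equation $\partial_\theta\Gamma=0$ forces $a=\pi$ or $a=a^*(\beta_0B(r),z)$. At $a=\pi$ we have $\partial_r\Gamma=-A'-2r<0$. At $a=a^*$,
\[
\partial_r\Gamma=A'\,(\cos a^*+\beta_0B\delta)+\beta_0AB'\delta-2r.
\]
For $r\le1/10$ we have $A'\cos a^*\ge1.01^{-3/2}\cos1>1/2$, so $\partial_r\Gamma\ge1/2-9\beta_0-1/5>0$. For $r\ge1/10$, the point $a^*$ does not depend on $r$, and $\partial_r\Gamma=kA'(r)-2r$ with the constant $k=\cos a^*+\beta_0\delta(a^*,z)>0$. This is strictly decreasing in $r$, so it vanishes at most once.

\paragraph{Invexity in $x$:}
Choose $\epsilon$ so small that
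\[
4\epsilon\sup|V|<1\qquad\text{and}\qquad\sqrt{2\beta_0/(3\epsilon)}\ge T(1+T^2).
\]
The function $f(\cdot,0)=h$ is invex. Let $y\ne0$, and let $x$ be a stationary point of $f(\cdot,y)$. Where $\chi=0$ we have $\nabla_xf=\nabla h\ne0$, so $\chi>0$ at $x$. Then $\partial_\rho f=2\rho\,(1-4\epsilon\chi V)$ forces $\rho=0$. On $\{\rho=0\}$, with $\beta=\beta_0B(r)>0$,
\[
f=z^2+\epsilon A(r)\big[\cos a+\beta\,\delta(a,z)\big]-\epsilon r^2.
\]
Thus $\partial_\varphi f=0$ gives $a=\pi$ or $a=a^*$.

Suppose $a=a^*$. If $z=0$, then $a=0$ and $\partial_zf=\epsilon A\beta\ne0$. So $z\ne0$, and
\begin{equation}\label{eq:z}
0=\partial_zf=2z+\epsilon A\beta\,\zeta'\,\Sigma(t).
\end{equation}
Using $A\le B=\beta/\beta_0$, we obtain $|\zeta|\le|z|\le3\epsilon\beta^2/(2\beta_0)$. By \eqref{eq:t} and the choice of $\epsilon$, it follows that $|t|\ge T$. Hence $\Sigma(t)$ has the sign of $t$, which is the sign of $z$. This contradicts \eqref{eq:z}.

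Therefore $a=\pi$, and $\partial_zf=2z$ gives $z=0$. The coercive function $f(\cdot,y)$ thus has only one stationary point, $x=(-y/r,0)$, which must be its global minimizer.

\paragraph{The Gap:}
We have shown that $G(y)=-\epsilon(A(r)+r^2)$, so $\max G=0$. On the other hand, $F(x)\ge f(x,0)=h(x)$, which is positive off $Z$. For $x\in Z$ we have $f(x,0)=0$ and $\nabla_yf(x,0)\ne0$, so again $F(x)>0$. Since $F$ is lower semicontinuous and coercive, it attains its minimum, and $\min F>0$. \qed

\subsection{Proof of Proposition~\ref{prop:real}}

Write $S_j=Q_{j+1}\setminus\inte Q_j$. These compact smooth domains cover $\R^n\setminus K$. We first construct a function $u$ on $\R^n\setminus K$ that has no stationary points and satisfies
\begin{equation}\label{eq:shell}
j\le u\le j+1\quad\text{on }S_j.
\end{equation}

\paragraph{Harmonic Interpolation:}
Every component $S$ of $S_j$ meets both $\partial Q_j$ and $\partial Q_{j+1}$. Indeed, if $S$ missed $\partial Q_j$, it would be a component of $Q_{j+1}$ that misses $K$. If $S$ missed $\partial Q_{j+1}$, then $S\setminus Q_j$ would be a nonempty, bounded, clopen subset of the connected unbounded set $\R^n\setminus Q_j$.

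On $S_j$, let $u$ be the harmonic function with boundary values $j$ on $\partial Q_j$ and $j+1$ on $\partial Q_{j+1}$. We use three classical facts for smooth bounded domains and smooth boundary data \cite[Chapters 2, 3 and 6]{GT}. The solution exists and is smooth up to the boundary. A nonconstant solution on a connected domain has no interior extremum. Its normal derivative is nonzero at every boundary extremum (Hopf's lemma). Hence $j<u<j+1$ in the interior of $S_j$. Along $\partial Q_j$, both one-sided derivatives of $u$ in the direction of the outer normal of $Q_j$ are positive.

\paragraph{Smoothing the Seams:}
Let $s$ be the signed distance to $\partial Q_j$, positive outside $Q_j$. Choose a thin closed collar $\{|s|\le\eta\}$ and $\lambda>0$ such that $\partial_su\ge\lambda$ on the collar away from $\partial Q_j$. We take the collars for different $j$ to be disjoint. Let $\omega(s)\in[0,1]$ be smooth, even, nonincreasing in $|s|$, equal to $1$ near $0$, and supported in $(-\eta,\eta)$. On the collar, replace $u$ by
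\[
\tilde u=(1-\omega)\,u+\omega\,(j+\lambda s).
\]
This function is smooth. Since $s\,(u-j-\lambda s)\ge0$ and $s\,\omega'\le0$,
\[
\partial_s\tilde u=(1-\omega)\,\partial_su+\omega\lambda-\omega'\,(u-j-\lambda s)\ge\lambda.
\]
Also, $\tilde u$ lies between $j$ and $u$, so \eqref{eq:shell} persists. We call the resulting smooth function $u$ again.

\paragraph{Removing the Stationary Points:}
The stationary points of $u$ in $S_j$ form a compact subset of the open region of $S_j$ outside the collars, where $u$ is harmonic. Choose a smooth cutoff $\omega_j$, compactly supported in that region and equal to $1$ near these points. Add $\omega_j(x)\langle v_j,x\rangle$ to $u$, where $-v_j$ is a small regular value of $\nabla u$, which exists by Sard's theorem.

If $v_j$ is small enough, then \eqref{eq:shell} persists and all stationary points in $S_j$ lie in the interior of $\{\omega_j=1\}$. They are nondegenerate, hence finite in number. Their Hessians have trace zero and are therefore indefinite. Apply Lemma~\ref{lem:hide} to each of them, in disjoint balls inside $\inte S_j$.

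The new function $u$ satisfies \eqref{eq:shell} and has no stationary points. It has Taylor expansions of all orders everywhere on $\R^n\setminus K$. On each $S_j$, its gradient is bounded and it is $\mathcal C^\infty$ except at finitely many points.

\paragraph{Extending Across $K$:}
Let $d_j=\operatorname{dist}(K,S_j)>0$ and $M_j=\sup_{S_j}\|\nabla u\|$. Choose a smooth function $\Theta:\R\to(0,\infty)$ with $\Theta'>0$, with $\Theta(t)=\epsilon t$ for $t\ge1$, and with
\[
\Theta\le d_j^{|j|},\qquad M_j\Theta'\le d_j\qquad\text{on }[j,j+1]\text{ for all }j\le-1.
\]
To do so, take $\Theta'$ small enough on each of these intervals, integrate from $-\infty$, and interpolate on $[0,1]$.

Put $f=\Theta\circ u$ off $K$ and $f=0$ on $K$. For $x\in S_j$ with $j\le-1$,
\[
f(x)\le\operatorname{dist}(x,K)^{|j|},\qquad\|\nabla f(x)\|\le\operatorname{dist}(x,K).
\]
As $x$ approaches $K$ from outside, its index $j$ tends to $-\infty$. So $f$ vanishes to every order at each point of $K$, and $\nabla f$ is continuous there. Thus $f$ is almost smooth, and its stationary set is its zero set $K$. The stated bounds, and with them coercivity, follow from \eqref{eq:shell}. \qed

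\subsection{Proof of Proposition~\ref{prop:saddle}}

Let $(x^*,y^*)\in E$ and $v=f(x^*,y^*)$. Any other saddle point $(x,y)$ also has value $v$, because $v\le f(x,y^*)\le f(x,y)\le f(x^*,y)\le v$. Hence $E=X\times Y$, where
\[
X=\{x:f(x,y)\le v\text{ for all }y\},\qquad Y=\{y:f(x,y)\ge v\text{ for all }x\}.
\]
The set $X$ is closed and consists of minimizers of $f(\cdot,y^*)$, so it is compact. If $O$ were a bounded component of its complement, then $\partial O\subset X$. Applying Lemma~\ref{lem:fermat}(i) to each $f(\cdot,y)$ would give $O\subset X$, which is absurd. The same argument applies to $Y$.

Conversely, take $f(x,y)=g(x)-h(y)$, where Theorem~\ref{thm:min} provides $g$ and $h$ with sets of minimizers $X$ and $Y$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

By symmetry, assume $n_y=1$. By Rolle's theorem, the maximizers of $f(x,\cdot)$ form a compact interval $I(x)$. The function $f(x,\cdot)$ is strictly increasing to the left of $I(x)$ and strictly decreasing to its right. Therefore
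\[
O_y=\{x:I(x)\subset(y,\infty)\}=\{x:f(x,y')>f(x,y)\text{ for some }y'>y\}
\]
is open, and so is $O'_y=\{x:I(x)\subset(-\infty,y)\}$.

The function $G\le f(0,\cdot)$ is upper semicontinuous and tends to $-\infty$ at infinity, so it has a maximizer $y^*$. Let $K$ be the compact set of minimizers of $f(\cdot,y^*)$. If $E=\emptyset$, then the disjoint open sets $O_{y^*}$ and $O'_{y^*}$ cover $K$. Without loss of generality, the compact set $K_+=K\cap O_{y^*}$ is nonempty.

Since $O_{y^*}=\bigcup_{y>y^*}O_y$, there is $y_1>y^*$ with $K_+\subset O_{y_1}$. Choose a bounded open set $O\supset K_+$ with $\overline O\subset O_{y_1}$. Then $\partial O$ misses $K$. Hence $\min_{\overline O}f(\cdot,y)<\min_{\partial O}f(\cdot,y)$ for $y=y^*$, and by continuity also for some $y\in(y^*,y_1)$. By Lemma~\ref{lem:fermat}(ii), some $x\in O$ minimizes $f(\cdot,y)$ globally. Then $G(y)=f(x,y)>f(x,y^*)\ge G(y^*)$, a contradiction. \qed

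\subsection{Proof of Proposition~\ref{prop:pot}}

The difference $u_i-P$ does not depend on $a_i$, so each maximizer of $P$ is a Nash equilibrium. Conversely, a Nash equilibrium is a stationary point of $P$, hence a maximizer. Necessity now follows from Theorem~\ref{thm:min}. For sufficiency, take $u_i=P=-f$ for all $i$, with $f$ from the same theorem. \qed

\subsection{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
By the Morse lemma, there are smooth coordinates $\xi=(\tau,z)\in\R\times\R^{n-1}$ centered at $p$ in which $u-u(p)$ is a nondegenerate quadratic form
\[
q(\xi)=\tau z_1+q_0(z_2,\dots,z_{n-1}).
\]
Call a homeomorphism of $\R^n$ \emph{admissible} if it fixes $0$, is the identity outside a compact set, and is a $\mathcal C^\infty$ diffeomorphism of $\R^n\setminus\{0\}$. We will find an admissible $\Phi$ such that $v=q\circ\Phi$ has bounded gradient near $0$ and
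\begin{equation}\label{eq:flat}
v(t,z)=t+O\big(e^{-1/\|(t,z)\|}\big).
\end{equation}
This suffices. Indeed, $\nabla v(0)\ne0$ by \eqref{eq:flat}, and $\nabla v\ne0$ elsewhere because $\nabla q\ne0$ off the origin. Since $q$ is homogeneous, conjugating $\Phi$ by a dilation makes its support as small as we like and only rescales $v$.

\emph{Step 1: a shear.} Let $b:[0,\infty)\to\R$ be smooth and compactly supported, with $|b'|\le1/2$ and $b(r)=r/2$ near $0$. Let $\Phi_1$ add $b(\|\xi\|)$ to the coordinate $z_1$. The new coordinate has $z_1$-derivative at least $1/2$, so $\Phi_1$ is admissible. Near $0$,
\[
q\circ\Phi_1=q_1,\qquad q_1(\xi):=q(\xi)+\tau\|\xi\|/2.
\]
The function $q_1$ is positively homogeneous of degree $2$, and $q_1(\tau,0)=\tau|\tau|/2$. So there is $L>0$ such that $\tau q_1(\xi)>0$ whenever $\xi\ne0$ and $|\tau|\ge L\|z\|$.

\emph{Step 2: a radial map.} Choose a smooth, $0$-homogeneous function $\chi:\R^n\setminus\{0\}\to[0,1]$ that is $0$ for $|\tau|\le L\|z\|$ and $1$ for $|\tau|\ge2L\|z\|$. Put $N=\|z\|\,\nu(|\tau|/\|z\|)$, where $\nu$ is smooth and nondecreasing, $\nu=1$ on $[0,2L]$, and $\nu(s)=s/(3L)$ for large $s$. Extended by continuity to $z=0$, the function $N$ is $1$-homogeneous, and it is smooth and positive off the origin. It satisfies $\tau\,\partial_\tau N\ge0$, and $N=\|z\|$ for $|\tau|\le2L\|z\|$. Define
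\[
H=(1-\chi)\,\frac{q_1}N+\chi\tau=w\,\frac{q_1}N,\qquad w=1-\chi+\chi\,\frac{\tau N}{q_1},
\]
where $w=1$ wherever $\chi=0$. By the choice of $L$, the function $w$ is smooth, positive and $0$-homogeneous off the origin.

Let $m:(0,\infty)\to(0,1]$ be smooth and nondecreasing, with $m(r)=e^{-1/r}$ near $0$ and $m=1$ on $[1,\infty)$. Choose $r_0>0$ such that on $(0,r_0]$ the quotient $m(r)/r$ is increasing and at most $1/\max w$. Let $\kappa$ be smooth and nondecreasing, with $\kappa=0$ near $0$ and $\kappa=1$ on $[r_0,\infty)$. Set
\[
\Phi_2(\xi)=\lambda(\xi)\,\xi,\qquad\lambda=(1-\kappa(N))\sqrt{w\,m(N)/N}+\kappa(N).
\]
Along each ray from the origin, $\lambda$ is positive, nondecreasing and eventually equal to $1$. So $\Phi_2$ is admissible. Near $0$,
\[
q\circ\Phi_1\circ\Phi_2=\lambda^2q_1=m(N)\,H.
\]

\emph{Step 3: the cusp.} Put $\Psi(\tau,z)=(\tau\,m(N),z)$ and $\Psi(0)=0$. Off the origin, $\partial_\tau(\tau\,m(N))\ge m(N)>0$, so $\Psi$ is admissible. Let $\Phi=\Phi_1\circ\Phi_2\circ\Psi^{-1}$ and $v=q\circ\Phi$. For $(t,z)=\Psi(\tau,z)$ near $0$,
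\[
v(t,z)=t+m(N)\,D(\tau,z),\qquad D=H-\tau.
\]
The function $D$ is $1$-homogeneous and smooth off the origin, so $\nabla D$ is bounded. For $|\tau|\ge2L\|z\|$ we have $D=0$ and $v=t$. For $|\tau|<2L\|z\|$ we have $N=\|z\|$ and $|D|\le C\|z\|$ for a constant $C$, and
\[
v(t,z)=t+m(\|z\|)\,D\big(t/m(\|z\|),\,z\big).
\]
This proves \eqref{eq:flat}. In the latter region,
\[
\partial_tv=1+\partial_\tau D,\qquad\nabla_zv=m'(\|z\|)\,(D-\tau\,\partial_\tau D)\,\frac z{\|z\|}+m(\|z\|)\,\nabla_zD.
\]
Both expressions are bounded near $0$. The bound extends to the common boundary of the two regions because $v$ is smooth off the origin.
\end{proof}

\begin{lemma}[Small Hulls]\label{lem:hull}
Let $n\ge2$, and let $C\subset\R^n$ be nonempty and compact with connected complement. Then every open set $U\supset C$ contains a hull of $C$.
\end{lemma}

\begin{proof}
For a compact set $Z$, let $\widehat Z$ be the union of $Z$ and the bounded components of its complement. The set $\widehat Z$ is compact, has connected complement, and grows with $Z$.

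Put $C_i=\{x:\operatorname{dist}(x,C)\le1/i\}$. Any $x\notin C$ can be joined to the exterior of a ball containing $C_1$ by a path that avoids $C$. This path avoids $C_i$ for large $i$, so $x\notin\widehat C_i$ for large $i$. Thus the compact sets $\widehat C_i$ decrease to $C$, and $\widehat C_i\subset U$ for some $i$.

Take a smooth function $\phi$ that equals $1$ on $C$ and is supported in this $C_i$, and let $c\in(0,1)$ be a regular value of $\phi$. Let $Z$ be the union of those components of $\{\phi\ge c\}$ that meet $C$, and put $Q=\widehat Z$. Then $C\subset\inte Q$ and $Q\subset\widehat C_i\subset U$. Near each point of $\partial Z$, the set $Q$ either coincides with $Z$ or fills a neighborhood, so $Q$ is a smooth domain. Finally, every component of $Q$ contains a component of $Z$ and therefore meets $C$.
\end{proof}

\end{document}
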